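# Variance Reduction without Lipschitz Gradients: Tight Communication Bounds under Matrix Smoothness in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The det-MARINA and det-DASHA algorithms of Li et al. (2023b) remove the convergence neighborhood of distributed det-CGD. Their analysis also strengthens its hypothesis: matrix smoothness, which bounds curvature from above only, is replaced by Lipschitz continuity of the local gradients. We determine how much communication is needed without this replacement.

Consider $n\ge2$ clients with $\mathbf L_i$-smooth losses on $\mathbb R^d$. Let $\mathbf L=\frac1n\sum_i\mathbf L_i$ and $T=\det(\mathbf L)^{1/d}\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap. We show that finding an $\varepsilon$-stationary point in the determinant-normalized $\mathbf L^{-1}$-norm takes
$$\Theta\big(nd+T d\min\{n,\sqrt{nd}\}\big)$$
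uplink bits. The result assumes that $T$ exceeds an absolute constant, that the initial local gradients have average norm $O(\sqrt n\,\varepsilon)$, and that $d\gtrsim T\log(nQT)$, where $Q\gtrsim T$ bounds each client's oracle calls. The lower bound covers arbitrary randomized compressors and local steps.

In this regime, compression saves at most the word length when $n\le d$. When $n>d$, a MARINA-type method with Gaussian perturbations is optimal.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$
where client $i$ has access to the differentiable, possibly nonconvex loss $f_i$. A server coordinates the clients, and the cost of a method is the number of bits they send to it.

Li et al. (2023a) introduced det-CGD, a compressed gradient method with a matrix stepsize. Its analysis needs each $f_i$ to be bounded below and to have a quadratic *upper* model with matrix $\mathbf L_i$. The distributed version converges only to a neighborhood, which leads to an $\varepsilon^{-4}$ complexity. Li et al. (2023b) added variance reduction and obtained $\varepsilon^{-2}$, assuming in addition that each $\nabla f_i$ is $\mathbf L_i$-Lipschitz.

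Since the algorithm and the assumption changed together, it is natural to ask whether the gain can be had under the original assumption. Uncompressed gradient descent, for instance, needs only the upper model.

### 1.1 Contributions

Write $q=\min\{n,d\}$.

1. **A lower bound (Theorem 2).** Let $n\ge2$, let $T$ be large, and let $d\gtrsim T\log(nQT)$. Under matrix smoothness, every protocol with at most $Q$ oracle calls per client needs $\Omega(nd+Td\sqrt{nq})$ bits. This holds for every choice of positive definite $\mathbf L_1,\dots,\mathbf L_n$.

2. **A matching algorithm (Theorem 1).** For all $n$ and $d$, kick-MARINA runs for $\lceil16T\rceil$ rounds. After initialization it sends $O(n+d\sqrt{nq})$ bits per round on average. It needs no lower bound on curvature.

3. **The $\varepsilon^{-4}$ rate is necessary (Corollary 2).** For equal smoothness matrices and losses bounded below, the $\varepsilon^{-4}$ communication cost of det-CGD has the optimal order when $n$ and $d$ are large relative to $\varepsilon^{-2}$.

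With Lipschitz gradients and equal matrices, the term of det-MARINA that corresponds to $Td\sqrt{nq}$ is $Td\sqrt n$. The stronger assumption therefore accounts for a factor $\sqrt{\min\{n,d\}}$ in this term, up to the word length.

## 2 Background and motivation

### 2.1 Two smoothness conditions

For twice differentiable $f$, matrix smoothness (Safaryan et al., 2021) means $\nabla^2f\preceq\mathbf L$. An $\mathbf L$-Lipschitz gradient means $-\mathbf L\preceq\nabla^2f\preceq\mathbf L$. The two conditions agree for convex functions. Otherwise the first is much weaker, since it is preserved when any smooth concave function is added.

Proposition 2 of Li et al. (2023b) states that the first condition implies the second. This fails without a lower bound on the Hessian. The function $\frac12x^2-\sqrt{x^2+\mu^2}$ is bounded below and has second derivative at most $1$, but its second derivative at zero is $1-1/\mu$.

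The main theorems of that paper assume Lipschitz gradients directly, and its experimental losses satisfy the two-sided bound, so neither is affected. Our results show that the gap between the conditions cannot be closed by a different proof or a different algorithm.

### 2.2 Variance reduction

MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2023) compress differences of successive gradients, following the recursive estimator of Nguyen et al. (2017). Lipschitz continuity makes these differences small. Allen-Zhu (2017) treats finite sums with separate upper and lower curvature constants, but the resulting bound diverges as the lower constant grows. We know of no earlier method that, under an upper bound alone, keeps the $\varepsilon^{-2}$ rate and sends $o(nd)$ bits per unit of $T$.

Our compressor combines norm-proportional client sampling (Chen et al., 2022) with randomized rounding (Alistarh et al., 2017). Random perturbations are a standard way to escape saddle points (Jin et al., 2017) and to smooth nonsmooth functions (Duchi et al., 2012). We use them to bound the size of the messages.

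### 2.3 Lower bounds

Carmon et al. (2020) proved the $\varepsilon^{-2}$ oracle lower bound using a chain of hidden directions. Huang et al. (2022) and Tyurin (2025) extend such chains to compressed communication, for particular compressors and zero-respecting algorithms. Korhonen and Alistarh (2021) allow arbitrary messages, but their bound for quadratics grows only logarithmically in $1/\varepsilon$.

The closest construction is that of Peng et al. (2026). They prove that $\Omega(\sqrt n\,\varepsilon^{-2})$ component gradients are needed when each component has a Lipschitz gradient. We borrow two of their ideas: spreading each hidden vector over all components, and trading the number of stages against the cost of a stage. Their bound counts oracle calls, whereas ours counts bits and allows exponentially many calls.

Our information argument uses an entropy power inequality of Bobkov and Chistyakov (2014). It is in the spirit of the converse for the Gaussian CEO problem (Oohama, 1998).

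### 2.4 Organization of the paper

Section 3 fixes the model. Sections 4 and 5 present the algorithm and the lower bound. Section 6 compares the resulting complexities with earlier ones, and Section 7 lists open questions. All proofs are in the appendix.

## 3 Mathematical framework

The point $x^0$, the numbers $\Delta,\varepsilon>0$ and the matrices $\mathbf L_1,\dots,\mathbf L_n\succ0$ are known to everyone.

**Assumption 1** (Initial gap). $f(x^0)-f^\star\le\Delta$, where $f^\star=\inf f$.

**Assumption 2** (Matrix smoothness). Each $f_i$ is continuously differentiable, and for all $x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac12\|y-x\|^2_{\mathbf L_i}.$$

Here $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$. Define
$$\mathbf L=\frac1n\sum_i\mathbf L_i,\qquad \mathbf W=\det(\mathbf L)^{1/d}\mathbf L^{-1},\qquad T=\frac{\det(\mathbf L)^{1/d}\Delta}{\varepsilon^2},\qquad G=\frac1{n\varepsilon}\sum_i\|\nabla f_i(x^0)\|_{\mathbf W}.$$
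A random point $\tilde x$ is **$\varepsilon$-stationary** if $\mathbb E\|\nabla f(\tilde x)\|^2_{\mathbf W}\le\varepsilon^2$. This is the criterion of Li et al. (2023b) for stepsizes proportional to $\mathbf L^{-1}$.

**Definition 1** (Protocol). All parties see a shared random string and the transcript, which consists of the bits sent so far. Based on these, the server either outputs a point or selects a client. The selected client $i$ makes adaptive calls to the oracle $x\mapsto(f_i(x),\nabla f_i(x))$ and then sends one bit. Clients remember their earlier answers, and all decision rules are measurable. The protocol has **budget** $Q$ if each client makes at most $Q$ calls in total.

The downlink is thus free, and a message may be any function of what its sender has seen.

**Proposition 1** (Normalization). *Let $\beta=\varepsilon\det(\mathbf L)^{-1/(2d)}$ and*
$$\tilde f_i(x')=\beta^{-2}\Big[f_i(x)+\tfrac12(x-x^0)^\top(\mathbf L-\mathbf L_i)(x-x^0)\Big],\qquad x=x^0+\beta\mathbf L^{-1/2}x'.$$
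*This map is a bijection from the instances satisfying Assumptions 1 and 2 onto those with $\mathbf L_i=\mathbf I$, $x^0=0$, $\varepsilon=1$ and $\Delta=T$. It preserves $G$, stationarity and the number of oracle calls.*

We call the latter the *normalized problem*. In it, each
$$h_i(x):=\tfrac12\|x\|^2-f_i(x)$$
is convex, with no upper bound on its curvature.

## 4 MARINA-based variance reduction with kicks

We describe the method for the normalized problem. Set
$$s=\tfrac13,\qquad\alpha=\tfrac1{102},\qquad\rho=\alpha\sqrt n,\qquad R=\big\lceil\sqrt{n/q}\,\big\rceil .$$

**The compressor.** Given $v\in\mathbb R^d$, let $\pi_v=\min\{1,\|v\|/\rho\}$. With probability $1-\pi_v$, set $\mathcal C(v)=0$. Otherwise, round each coordinate of $v/\pi_v$, independently and without bias, to an adjacent multiple of $\rho/\sqrt d$. Every use of $\mathcal C$ draws fresh randomness.

**Algorithm 1 (kick-MARINA).** Start with $x^0=0$ and $e_i^{-1}=0$. For $k=0,\dots,K-1$:

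1. Client $i$ sends
$$m_i^k=\begin{cases}\mathcal C\big(\nabla h_i(x^k)-e_i^{k-1}\big)&\text{if }R\text{ divides }k\text{ (a refresh)},\\ \mathcal C\big(\nabla h_i(x^k)-\nabla h_i(x^{k-1})\big)&\text{otherwise.}\end{cases}$$
2. Set $e_i^k=e_i^{k-1}+m_i^k$ and $g^k=x^k-\frac1n\sum_ie_i^k$.
3. The server draws the kick $\theta^k\sim\mathcal N(0,\Sigma^k)$. If $n>d$, then $\Sigma^k=\mathbf I/d$. If $n\le d$, then $\Sigma^k=\frac1n\sum_{i:\,m_i^k\ne0}m_i^k(m_i^k)^\top/\|m_i^k\|^2$.
4. Set $x^{k+1}=x^k-\frac12g^k+s\theta^k$.

Return $\tilde x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

In the original variables, the stepsize matrix is $\frac12\mathbf L^{-1}$.

### 4.1 Convergence guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold, with any $n,d\ge1$, and let $K=\lceil16T\rceil$. Then Algorithm 1 has budget $K$ and returns an $\varepsilon$-stationary point. The expected number of bits sent is*
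$$O\Big(nd\log\big(2+G/\sqrt n\big)+K\big(n+d\sqrt{nq}\big)\Big).$$

**Remark 1.** A large difference $\delta_i$ between successive gradients of the convex function $h_i$ indicates a nearby ridge of $f_i$. A kick moves off this ridge and gains about $s\|\delta_i\|/\sqrt q$, while its curvature cost is at most $s^2/2$. The total gain is limited by the gap. Hence the average of $\|\delta_i\|$ along the trajectory is $O(\sqrt q)$, and this estimate takes the place of Lipschitz continuity.

## 5 The lower bound

### 5.1 Theoretical guarantees

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $Q\ge1$, let $\mathbf L_1,\dots,\mathbf L_n\succ0$ be arbitrary, and suppose that*
$$T\ge C,\qquad d\ge CT\log(nQT).$$
*Consider a protocol with budget $Q$ that returns an $\varepsilon$-stationary point on every $C^\infty$ instance satisfying Assumptions 1 and 2 and $G\le C\sqrt n$. On some such instance, its expected number of bits is at least*
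$$c\big(nd+Td\sqrt{nq}\big).$$
*If all $\mathbf L_i$ are equal, the conclusion remains true when the instances are further required to satisfy $f_i(x^0)-\inf f_i\le\Delta+Cn\varepsilon^2\det(\mathbf L)^{-1/d}$ for all $i$.*

**Remark 2.** The budget $Q$ may be exponential in $d/T$. The theorem therefore covers methods with very many local steps.

### 5.2 The idea of the construction

The hard function has a clock variable $z$, which must pass through $\Theta(T)$ links of a chain. Some links carry a lock. A lock opens when a vector $y$ is close to the mean of $n$ private Gaussian vectors, one from each client. Locating that mean costs $\Omega(nd)$ bits.

The private vectors must be replaced between consecutive locks. We do this by a soft minimum over nearby clock values, which keeps each client's upper curvature bounded. The replacement creates large negative curvature, but in a different direction for each client. Averaging dilutes it by a factor of order $q$. As a result, one lock can be placed every $O(\sqrt{n/q})$ links.

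## 6 Complexities of the algorithms

### 6.1 Comparison with det-MARINA

**Corollary 1.** *Under the hypotheses of Theorem 2, and with $Q\ge\lceil16T\rceil$, the minimax expected number of bits on instances with $G\le C\sqrt n$ is*
$$\Theta(ndT)\quad\text{if }n\le d,\qquad\qquad\Theta\big(nd+Td\sqrt{nd}\big)\quad\text{if }n>d.$$

For comparison, suppose that all $\mathbf L_i$ are equal. Corollary 4 of Li et al. (2023b), applied to the normalized problem with the Rand-1 sketch, gives the first row below.

| Assumption | Method | Total uplink |
|---|---|---|
| Lipschitz gradients | det-MARINA | $O(nd+Tn+Td\sqrt n)$ coordinates |
| Matrix smoothness | Gradient descent with stepsize $\mathbf L^{-1}$ | $O(ndT)$ coordinates |
| Matrix smoothness | Optimal, in the regime of Corollary 1 | $\Theta(nd+Td\sqrt{nq})$ bits |

For $n\le d$, the whole polynomial advantage of det-MARINA over uncompressed gradient descent depends on the lower curvature bound.

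### 6.2 Comparison with det-CGD

The analysis of det-CGD also uses the values $f_i^\star=\inf f_i$. Suppose that
$$f(x^0)-\frac1n\sum_if_i^\star\le\bar\Delta,\qquad\text{and put}\quad H=\det(\mathbf L)^{1/d}\bar\Delta/\varepsilon^2.\tag{1}$$

**Corollary 2.** *There is an absolute constant $C'$ with the following property. Let all $\mathbf L_i$ be equal, and let*
$$C'\le T\le H\le\min\{n,d\},\qquad Q\ge\lceil4T\rceil,\qquad d\ge C'T\log(nQT).$$
*Then the minimax expected number of bits under Assumptions 1 and 2 and condition (1) is*
$$\Theta(dTH)=\Theta\big(d\det(\mathbf L)^{2/d}\Delta\bar\Delta\,\varepsilon^{-4}\big).$$

The upper bound is attained by a det-CGD-type iteration with sampled clients and rounded messages. In this regime, variance reduction cannot improve the order of the communication cost.

## 7 Future work

i) Theorem 2 needs $d\gtrsim T\log(nQT)$, and we do not determine the complexity in lower dimension. ii) Our clients access their losses through an oracle. Clients with a complete description of $f_i$ would require a different construction. iii) Algorithm 1 requires clients to apply $\mathbf L^{-1/2}$ and uses an uncompressed downlink. It would be useful to remove either requirement.

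---

## A Basic facts

**Fact 1** (Bobkov and Chistyakov, 2014, Theorem 1). Let $M(X)$ denote the essential supremum of the density of $X$. For independent random vectors $X_1,\dots,X_n$ in $\mathbb R^p$,
$$M(X_1+\dots+X_n)^{-2/p}\ge\frac1e\sum_iM(X_i)^{-2/p}.$$

**Fact 2** (see Davidson and Szarek, 2001). A standard Gaussian vector in $\mathbb R^D$ has norm above $2\sqrt D$ with probability at most $e^{-D/2}$. A standard Gaussian $n\times D$ matrix has operator norm above $\sqrt n+2\sqrt D$ with probability at most $e^{-D/2}$.

**Fact 3** (see Ball, 1997). The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. If $u$ is uniform on the unit sphere of $\mathbb R^\kappa$ and $\|w\|=1$, then $\mathbb P(\langle u,w\rangle\ge t)\le e^{-\kappa t^2/2}$ for $0\le t<1$.

**Fact 4** (Gibbs variational inequality). For probability measures $\nu,\gamma$ and a $\nu$-integrable function $\phi$,
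$$\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^\phi.$$

## B Properties of matrix smoothness

**Proof of Proposition 1.** Assumption 2 says exactly that $\frac12\|x-x^0\|^2_{\mathbf L_i}-f_i(x)$ is convex and continuously differentiable. This function equals $\beta^2\big(\frac12\|x'\|^2-\tilde f_i(x')\big)$. Hence $f_i$ is $\mathbf L_i$-smooth if and only if $\tilde f_i$ is $\mathbf I$-smooth.

The added quadratics average to zero, so $\tilde f(x')=\beta^{-2}f(x)$. The gap bound becomes $\Delta/\beta^2=T$, and $\|\nabla\tilde f(x')\|=\|\nabla f(x)\|_{\mathbf W}/\varepsilon$. The quadratics have zero gradient at $x^0$, so $G$ is unchanged. Finally, the map is explicit and invertible, so one call to either oracle simulates one call to the other. ∎

From here on we work with the normalized problem, unless stated otherwise.

## C Analysis of kick-MARINA

### C.1 Technical lemmas

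Write $p^k=x^{k+1}-x^k$. For $k\ge1$, put
$$\delta_i^k=\nabla h_i(x^k)-\nabla h_i(x^{k-1}),\qquad B_i^k=h_i(x^k)-h_i(x^{k-1})-\langle\nabla h_i(x^{k-1}),p^{k-1}\rangle\ge0.$$
Let $\delta^k$ and $B^k$ be their averages over $i$.

**Lemma 1** (Compressor). *For every $v$, we have $\mathbb E\,\mathcal C(v)=v$ and*
$$\|\mathcal C(v)-v\|\le2\rho,\qquad\mathbb E\|\mathcal C(v)-v\|\le3\|v\|,\qquad\mathbb E\|\mathcal C(v)-v\|^2\le2\rho\min\{\|v\|,\rho\}.$$
*There is a prefix-free code, independent of $v$, in which $\mathcal C(v)$ has expected length at most $1+3d\|v\|/\rho$. There is another in which its expected length is $O(d\log(2+\|v\|/\rho))$.*

**Lemma 2** (Gain from a kick). *Let $k\ge1$, and let $\mathbb E_\theta$ denote expectation over $\theta^k$ given everything drawn before it. Then*
$$2\,\mathbb E_\theta\big[B_i^k+B_i^{k+1}\big]\ge\frac{s}{2\sqrt q}\|\delta_i^k\|-4s\alpha+\frac12\langle\delta_i^k,g^k\rangle.$$

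### C.2 Proof of Theorem 1

Each $h_i$ is convex, so it has an affine minorant. Also, $\frac1n\sum_ih_i\le\frac12\|x\|^2-f^\star$. Hence each $h_i$ grows at most quadratically and $\nabla h_i$ at most linearly. The compression errors are bounded and the kicks are Gaussian, so all expectations below are finite.

Define
$$X=\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2,\qquad Y=\sum_{k=0}^{K-1}\mathbb E\|g^k\|^2,\qquad V=\sum_{k=0}^{K-1}\mathbb E\|g^k-\nabla f(x^k)\|^2,$$
$$\mathcal B=\sum_{k=1}^{K}\mathbb EB^k,\qquad A=\frac1{n\sqrt q}\sum_{k=1}^{K-1}\sum_i\mathbb E\|\delta_i^k\|,\qquad E=T+\frac V4+\frac{s^2K}2 .$$

**Descent.** By the definition of $B^{k+1}$,
$$f(x^{k+1})=f(x^k)+\langle\nabla f(x^k),p^k\rangle+\tfrac12\|p^k\|^2-B^{k+1}.$$
We have $\mathbb E_\theta p^k=-\frac12g^k$. Since $\operatorname{tr}\Sigma^k\le1$, we also have $\mathbb E_\theta\|p^k\|^2\le\frac14\|g^k\|^2+s^2$. Using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and summing over $k$ gives
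$$\tfrac14X+\tfrac18Y+\mathcal B\le E.\tag{2}$$

**Size of the differences.** Since $\delta^k=p^{k-1}-\nabla f(x^k)+\nabla f(x^{k-1})$, Young's inequality gives
$$\sum_{k=1}^{K-1}\mathbb E|\langle\delta^k,g^k\rangle|\le\tfrac12\big(\tfrac14Y+s^2K+2X\big)+\tfrac32Y\le X+2Y+\tfrac12s^2K.$$
Average Lemma 2 over $i$, sum over $1\le k\le K-1$, and apply (2):
$$sA\le8\mathcal B+X+2Y+\tfrac12s^2K+8s\alpha K\le17E+8s\alpha K.\tag{3}$$

**Estimation error.** The vector $e_i^k-\nabla h_i(x^k)$ is the sum of client $i$'s compression errors since the latest refresh, including that refresh. These errors are martingale differences and are conditionally independent across clients.

By Lemma 1, a refresh contributes variance at most $2\rho^2/n=2\alpha^2$ to $g^k$. Any other round $j$ contributes at most $2\rho n^{-2}\sum_i\mathbb E\|\delta_i^j\|$, and it does so for at most $R$ values of $k$. Since $R\sqrt q\le2\sqrt n$,
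$$V\le2\alpha^2K+\frac{2\rho R\sqrt q}{n}A\le2\alpha^2K+4\alpha A.\tag{4}$$

**Combining the bounds.** Substitute (4) and then (3) into the definition of $E$. As $17\alpha/s=\frac12$, we obtain
$$E\le T+\tfrac12(s^2+17\alpha^2)K+\tfrac12E.$$
Now $s^2+17\alpha^2\le\frac18$ and $2T\le K/8$, so $E\le K/4$. Then (2) gives $\mathbb E\|\nabla f(\tilde x)\|^2=X/K\le1$, and (3) gives $A\le13K$.

**Bits.** In round $0$, use the second code of Lemma 1. By concavity of the logarithm, this round costs $O(nd\log(2+G/\sqrt n))$ bits. In later rounds, use the first code.

At a refresh $k\ge R$, Lemma 1 bounds the input of the compressor:
$$\mathbb E\|\nabla h_i(x^k)-e_i^{k-1}\|\le\mathbb E\|\delta_i^k\|+2\rho+3\sum_{k-R<j<k}\mathbb E\|\delta_i^j\|.$$
There are at most $K/R$ such refreshes. Rounds $1,\dots,K-1$ therefore cost at most
$$nK+\frac{3d}\rho\Big(4n\sqrt q\,A+\frac{2\rho nK}R\Big)=O\big(nK+Kd\sqrt{nq}\big)$$
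bits in expectation. ∎

## D Analysis of the lower bound

### D.1 The construction

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. Put $\bar\chi(t)=\int_{-\infty}^t\chi$.

Let $\tau=10^{-8}$. Let $\eta\le\frac13$ be a small absolute constant, fixed in Lemma 4, and let $\lambda=\eta^4$. For a chain length $N\ge1$, set
$$D=\lfloor d/2\rfloor,\qquad\kappa=\Big\lfloor\frac{d-D-1}N\Big\rfloor,\qquad\bar R=\Big\lceil\frac{12\,(2+\sqrt{n/D})}\lambda\Big\rceil,\qquad m=\lceil N/\bar R\rceil.$$
The variables are $z\in\mathbb R$, $y\in\mathbb R^D$ and $w_1,\dots,w_N\in\mathbb R^\kappa$. The functions do not depend on any remaining coordinates.

An instance is specified by three objects:

- private vectors $\zeta_i=(\zeta_{i,0},\dots,\zeta_{i,m-1})\in(\mathbb R^D)^m$ for each client $i$;
- lock centers $\bar v=(\bar v_0,\dots,\bar v_{m-1})\in(\mathbb R^D)^m$;
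- unit vectors $u=(u_1,\dots,u_N)$ in $\mathbb R^\kappa$.

**Private terms.** Let $\zeta_i(\cdot):\mathbb R\to\mathbb R^D$ be the piecewise linear interpolation with $\zeta_i(t\bar R)=\zeta_{i,t}$, extended by constants outside $[0,(m-1)\bar R]$. Put $v(z)=\frac1n\sum_i\zeta_i(z)$ and $v_t=v(t\bar R)$. Define
$$S_i(z,y)=-\log\mathbb E_{\xi\sim\mathcal N(0,1)}\exp\langle\zeta_i(z+\xi),y\rangle,\qquad S=\frac1n\sum_iS_i.$$
Call $\zeta=(\zeta_1,\dots,\zeta_n)$ **regular** if, for all $i$, $t$ and $y$,
$$\|v_t\|\le2,\qquad\|\zeta_{i,t}\|\le2\sqrt n,\qquad\frac1n\sum_{i'}\langle\zeta_{i',t},y\rangle^2\le\big(2+\sqrt{n/D}\big)^2\|y\|^2.$$

**The common term.** For $1\le j\le N$, put
$$r_j=\|w_j-u_j\|,\quad\sigma_j=1-\chi(8r_j-1),\quad\psi_j=\chi(r_j^2/16),\quad U_j=\bar\chi(\|w_j\|-1)+\chi(4r_j^2).$$
Set $\sigma_0=1$, $\psi_0=0$ and $\sigma_{N+1}=0$.

The links are numbered $j=0,\dots,N-1$. If $j=t\bar R$, then link $j$ carries lock $t$, and we put
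$$\Gamma_j(y)=1-\chi\big(\|y-\bar v_t\|/\tau-1\big).$$
For all other links, $\Gamma_j=1$. Define
$$J=-z+2\bar\chi(z)-2\sum_{j=1}^N\sigma_j\big[\bar\chi(z-j+1)-\bar\chi(z-j)\big],$$
$$P=\sum_{j=0}^{N-1}\chi(z-j+1)\,\chi(j+2-z)\,\Gamma_j(y)\,\big(\sigma_j\psi_{j+1}+\sigma_{j+1}\psi_j\big).$$

**The losses.** Let
$$F=\tfrac12\|y\|^2+\sum_{j=1}^NU_j+\eta J+\eta^2P,\qquad\Phi_i=F+S_i,\qquad\Phi=\frac1n\sum_i\Phi_i.$$
Note that $F$ depends only on $(u,\bar v)$, while $S_i$ depends only on $\zeta_i$.

A query **hits lock $t$** if $\|y-\bar v_t\|\le2\tau$. Near any other query, $\Gamma_{t\bar R}$ vanishes identically.

**The hard distribution.** Draw all $\zeta_{i,t}\sim\mathcal N(0,\frac nD\mathbf I)$ and all $u_j$ uniformly from the unit sphere, independently. Set $\bar v=\mathrm{rd}(\zeta)$, where $\mathrm{rd}$ rounds each $v_t$ coordinatewise to the lattice $\mathcal Z=(\tau/\sqrt D)\mathbb Z^D$. Thus $\|\bar v_t-v_t\|\le\tau/2$.

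### D.2 Technical lemmas

**Lemma 3** (Private terms). *Each $S_i$ is $C^\infty$ and satisfies $\nabla^2S_i\preceq\mathbf I$, $S_i(z,0)=0$ and $\|\nabla_yS_i\|\le\max_t\|\zeta_{i,t}\|$. If $\zeta$ is regular, then $v(\cdot)$ is $\lambda$-Lipschitz and*
$$\|\nabla_yS(z,y)+v(z)\|\le2\lambda+4\lambda^2\|y\|,\qquad|\partial_zS(z,y)|^2\le6\lambda\|y\|+8\lambda^2\|y\|^2.$$

**Lemma 4** (Geometry). *There are absolute constants $\eta>0$ and $\ell\ge1$ such that, for regular $\zeta$ and $\bar v=\mathrm{rd}(\zeta)$:*

*(a) each $\Phi_i$ is $C^\infty$, with $\nabla^2\Phi_i\preceq\ell\,\mathbf I$ and $\|\nabla\Phi_i(0)\|\le\ell\sqrt n$;*

*(b) $\Phi(0)-\inf\Phi\le12N$ and $\Phi_i(0)-\inf\Phi_i\le3N+2n$;*

*(c) every point with $\|\nabla\Phi\|\le\eta^3$ has $r_N<1/8$.*

In the next two lemmas, fix a deterministic protocol with budget $Q$ that always stops after at most $b=nDm$ bits. It is run on $\Phi_1,\dots,\Phi_n$ drawn from the hard distribution.

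**Lemma 5** (Locks cannot be skipped). *The probability that the output has $r_N\le1/2$ while some lock is never hit is at most $N^2(nQ+1)e^{-3\kappa/8}$.*

**Lemma 6** (Locks are expensive). *If $n\ge2$ and $nQ\le2^D$, then the probability that $\zeta$ is regular and every lock is hit is at most $1/10$.*

### D.3 Proof of Theorem 2

Let $a=2\ell/\eta^3$ and $N=\lfloor\ell T/(12a^2)\rfloor$. Define
$$f_i(x)=\frac{a^2}\ell\,\Phi_i(x/a).$$
For regular $\zeta$, Lemma 4 shows that this is a $C^\infty$ normalized instance with gap at most $T$. For large $C$, it also satisfies $G\le C\sqrt n$ and $f_i(0)-\inf f_i\le T+Cn$. When all $\mathbf L_i$ are equal, Proposition 1 is a pure rescaling, so the last inequality is the additional requirement in the theorem. Moreover, $\|\nabla f(x)\|\le2$ implies $r_N<1/8$ at $x/a$.

For large $C$, the hypotheses on $T$ and $d$ give $1\le N\le T$, $N=\Omega(T)$, and
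$$nQ\le2^D,\qquad m(n+2)e^{-D/2}\le\tfrac1{10},\qquad N^2(nQ+1)e^{-3\kappa/8}\le\tfrac1{10}.$$
By Fact 2, $\zeta$ is then regular with probability at least $9/10$.

Suppose that a correct protocol sends at most $b/4$ bits in expectation on every instance of the class. Stop it after $b$ bits, and enforce the budget on all inputs. Rescaling its queries and output, we may regard it as a protocol for the $\Phi_i$.

Apply Markov's inequality to the number of bits and to $\|\nabla f(\tilde x)\|^2$. On each regular instance, the stopped protocol outputs a point with $r_N<1/8$ with probability at least $1/2$. Hence, for some fixed value of the random string,
$$\mathbb P(\zeta\text{ is regular and the output has }r_N<1/8)\ge\tfrac9{20}.$$
Lemmas 5 and 6 bound the same probability by $1/5$, a contradiction.

So more than $nDm/4$ bits are needed in expectation. Finally, $m\ge\max\{1,N/\bar R\}$ and $\bar R=O(\sqrt{n/q})$. This gives $nDm=\Omega(nd+Td\sqrt{nq})$. ∎

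## E Proofs of the corollaries

### E.1 Proof of Corollary 1

Combine Theorems 1 and 2. The logarithm in Theorem 1 is $O(1)$ because $G\le C\sqrt n$. The term $Kn$ is $O(nd)$ because $T=O(d)$. ∎

### E.2 Proof of Corollary 2

**Lower bound.** Here we use the original units. Let $\bar n=\lfloor H/(8C)\rfloor$, where we may assume $C\ge1$. For large $C'$, we have $2\le\bar n\le\min\{n,d\}$.

Consider the restricted class of Theorem 2 with $\bar n$ clients, gap $\Delta/2$, accuracy $2\varepsilon$ and budget $nQ$. Its losses satisfy
$$f_i(x^0)-f_i^\star\le\Delta/2+4C\bar n\varepsilon^2\det(\mathbf L)^{-1/d}\le\bar\Delta.$$
Give each of these losses to $\lfloor n/\bar n\rfloor$ of the $n$ clients, and give the zero function to the rest. The new instance satisfies Assumptions 1 and 2 and condition (1). Its average is the old average multiplied by a factor in $[\frac12,1]$.

An $\varepsilon$-stationary point of the new instance is thus $2\varepsilon$-stationary for the old one. The $\bar n$ clients can simulate the $n$-client protocol with the same bits and with budget $nQ$. Theorem 2 gives $\Omega(Td\bar n)=\Omega(dTH)$ bits.

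**Upper bound.** Return to the normalized problem, and use the compressor with $\rho=\sqrt H$. Lemma 1 holds for any $\rho>0$. In each of $K=\lceil4T\rceil\le5H$ rounds, sample $n'=\lceil16H\rceil$ clients uniformly with replacement. Let $g^k$ be the average of their independent messages $\mathcal C(\nabla f_i(x^k))$, and set $x^{k+1}=x^k-g^k$.

Put $E_k=\mathbb Ef(x^k)-\frac1n\sum_if_i^\star$. Smoothness gives $\|\nabla f_i\|^2\le2(f_i-f_i^\star)$. Together with Lemma 1, this yields
$$E_{k+1}\le E_k-\tfrac12\mathbb E\|\nabla f(x^k)\|^2+(E_k+H)/n'.$$
Hence $E_k+H\le2He^{5/16}\le3H$ for $k\le K$. Since $E_0-E_K\le T$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2T}K+\frac{6H}{n'}\le1.$$
A uniformly chosen iterate is therefore stationary. Each of the $Kn'$ messages has expected length at most $1+3d\sqrt{2E_k/H}\le1+6d$. ∎

## F Proofs of the technical lemmas

### F.1 Proof of Lemma 1

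Unbiasedness is immediate. The rounding error has norm at most $\rho$ and second moment at most $\rho^2/4$.

The error before rounding is zero if $\|v\|\ge\rho$. Otherwise it has norm at most $\rho$ and second moment at most $\rho\|v\|$. This gives the uniform bound and the second-moment bound. The first moment is at most $(1-\pi_v)\|v\|+2\rho\pi_v\le3\|v\|$.

To encode the message, send one flag bit. If rounding took place, also send each integer coordinate $j$ as a sign and a unary magnitude, which takes $|j|+2$ bits. Rounding preserves the expected absolute value, so the expected length is at most
$$1+2d\pi_v+\sqrt d\,\|v\|_1/\rho\le1+3d\|v\|/\rho.$$
For the second code, use $O(\log(2+|j|))$ bits per coordinate and apply Jensen's inequality. ∎

### F.2 Proof of Lemma 2

Expanding the definitions and using convexity,
$$B_i^k+B_i^{k+1}+\langle\delta_i^k,p^k\rangle=h_i(x^{k+1})-h_i(x^{k-1})-\langle\nabla h_i(x^{k-1}),x^{k+1}-x^{k-1}\rangle\ge0.$$
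Since also $B_i^k+B_i^{k+1}\ge0$, we obtain
$$2\big(B_i^k+B_i^{k+1}\big)\ge|\langle\delta_i^k,p^k\rangle|-\langle\delta_i^k,p^k\rangle.$$
We have $-\mathbb E_\theta\langle\delta_i^k,p^k\rangle=\frac12\langle\delta_i^k,g^k\rangle$. By symmetry of the Gaussian kick,
$$\mathbb E_\theta|\langle\delta_i^k,p^k\rangle|\ge s\,\mathbb E_\theta|\langle\delta_i^k,\theta^k\rangle|\ge\tfrac s2\|\delta_i^k\|_{\Sigma^k}.$$
It remains to show that $\|\delta_i^k\|_{\Sigma^k}\ge\|\delta_i^k\|/\sqrt q-8\alpha$. This is clear if $n>d$.

If $n\le d$, every round is a refresh. Then $\|e_i^k-\nabla h_i(x^k)\|\le2\rho$ for all $k$, so $\|m_i^k-\delta_i^k\|\le4\rho$. If $m_i^k=0$, the required lower bound is negative. Otherwise,
$$\sqrt n\,\|\delta_i^k\|_{\Sigma^k}\ge\frac{\langle\delta_i^k,m_i^k\rangle}{\|m_i^k\|}\ge\|m_i^k\|-4\rho\ge\|\delta_i^k\|-8\rho .\qquad∎$$

### F.3 Proof of Lemma 3

A shift of the Gaussian variable gives
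$$S_i(z,y)=\tfrac12z^2-\log\mathbb E\exp\big(z\xi+\langle\zeta_i(\xi),y\rangle\big).$$
The logarithm is a log-Laplace transform that is finite everywhere, so it is smooth and convex. Thus $\nabla^2S_i\preceq\mathbf I$. The identity $S_i(z,0)=0$ is immediate.

Fix $(z,y)$. Let $\gamma=\mathcal N(0,1)$ and $\phi_i(\xi)=\langle\zeta_i(z+\xi)-\zeta_i(z),y\rangle$. Let $\nu_i$ be the probability measure proportional to $e^{\phi_i}\gamma$. Differentiation gives
$$\nabla_yS_i=-\mathbb E_{\nu_i}\zeta_i(z+\xi),\qquad\partial_zS_i=-\mathbb E_{\nu_i}\xi.\tag{5}$$
The bound on $\|\nabla_yS_i\|$ follows. From now on, let $\zeta$ be regular.

**Slopes.** Define
$$\Lambda_i(y)=\sup_{z'\ne z}\frac{|\langle\zeta_i(z')-\zeta_i(z),y\rangle|}{|z'-z|},\qquad\beta_i=\sup_{t\in\mathbb Z}\frac{|\langle\zeta_i(t\bar R),y\rangle|}{1+|t-z/\bar R|}.$$
We claim that $\Lambda_i(y)\le6\beta_i/\bar R$.

- If $|z'-z|\le\bar R$, the linear pieces between $z$ and $z'$ have endpoints $t\bar R$ with $|t-z/\bar R|\le2$. Their slopes are at most $6\beta_i/\bar R$ in absolute value.
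- If $|z'-z|>\bar R$, the knots adjacent to $z$ or $z'$ satisfy $1+|t-z/\bar R|\le3|z'-z|/\bar R$. Hence $|\langle\zeta_i(z),y\rangle|$ and $|\langle\zeta_i(z'),y\rangle|$ are both at most $3\beta_i|z'-z|/\bar R$.

This proves the claim. Bound $\beta_i^2$ by the corresponding sum over $t$, and use $\sum_t(1+|t-z/\bar R|)^{-2}<4$. Regularity then gives, for every $y$,
$$\frac1n\sum_i\Lambda_i(y)^2\le\frac{144\,(2+\sqrt{n/D})^2}{\bar R^2}\|y\|^2\le\lambda^2\|y\|^2.\tag{6}$$
In particular, $v$ is $\lambda$-Lipschitz.

**The tilted measures.** Write $\Lambda=\Lambda_i(y)$ and $\mu_i=\mathbb E_{\nu_i}|\xi|$. Since $|\phi_i(\xi)|\le\Lambda|\xi|$, Jensen's inequality gives
$$\mathrm{KL}(\nu_i\|\gamma)=\mathbb E_{\nu_i}\phi_i-\log\mathbb E_\gamma e^{\phi_i}\le\Lambda(\mu_i+1).$$
Fact 4 with $\phi=\xi^2/4$ yields $\mu_i^2/4\le\Lambda(\mu_i+1)+1$, and hence $\mu_i\le4\Lambda+2$. Fact 4 with $\phi=\xi\,\mathbb E_{\nu_i}\xi$ yields
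$$(\mathbb E_{\nu_i}\xi)^2\le2\,\mathrm{KL}(\nu_i\|\gamma)\le8\Lambda^2+6\Lambda.$$
Averaging over $i$ and using (5) and (6) proves the bound on $\partial_zS$.

Finally, for any unit vector $y'$, (5), (6) and the Cauchy–Schwarz inequality give
$$|\langle\nabla_yS+v(z),y'\rangle|\le\frac1n\sum_i\Lambda_i(y')\big(4\Lambda_i(y)+2\big)\le4\lambda^2\|y\|+2\lambda.\qquad∎$$

### F.4 Proof of Lemma 4

In this proof, the constants in $O(\cdot)$ depend only on $\chi$ and $\tau$.

**(a)** The functions $\sigma_j$, $\psi_j$ and $\Gamma_j$ are smooth, with values, gradients and Hessians of norm $O(1)$. We bound the Hessian of each part of $F$.

- The Hessian of $\sum_jU_j$ is block diagonal, with blocks of norm $O(1)$.
- In $J$, each bracket lies in $[0,1]$, and at most two brackets have nonzero derivatives at any $z$. So $\|\nabla^2J\|=O(1)$, and $\|\nabla_{w_j}J\|=O(1)$ for each $j$.
- Near any point, at most four terms of $P$ are nonzero. So $\|\nabla P\|$ and $\|\nabla^2P\|$ are $O(1)$.

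Together with Lemma 3, this gives the upper Hessian bound. At the origin, all $U_j$ and $\sigma_j$ are locally constant, so $\|\nabla F(0)\|=O(1)$. Also, $\|\nabla S_i(0)\|\le2\sqrt n$ by Lemma 3.

**(b)** We have $\Phi_i(0)=F(0)\le N+1$. Moreover, $U_j\ge0$, $P\ge0$ and $\eta J\ge-\eta(2N+1)\ge-N$. Integrating the gradient bounds of Lemma 3 from $y=0$ gives
$$\tfrac12\|y\|^2+S\ge\tfrac14\|y\|^2-3\|y\|\ge-9,\qquad\tfrac12\|y\|^2+S_i\ge\tfrac12\|y\|^2-2\sqrt n\|y\|\ge-2n.$$
Both claims follow.

**(c)** Suppose that $\|\nabla\Phi\|\le\eta^3$ at $(z,y,w)$, with $\eta$ sufficiently small.

*Step 1: $y$ is close to $v(z)$.* We have $\nabla_y\Phi=y+\nabla_yS+O(\eta^2)$ and $\|v(z)\|\le2$. Lemma 3 gives $\|y\|\le3$, and then
$$\|y-v(z)\|=O(\eta^2),\qquad|\partial_zS|=O(\eta^2).$$

*Step 2: every $\sigma_j$ is $0$ or $1$.* Since $\nabla_{w_j}\Phi=\nabla U_j+O(\eta)$, we have $\|\nabla U_j\|=O(\eta)$. If $\|w_j\|\ge2$, then $\|\nabla U_j\|=1$. So $\|w_j\|<2$ and $r_j<3$.

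For $r_j>0$, let $\partial_j$ be the derivative in $w_j$ along $(w_j-u_j)/r_j$. When $\|w_j\|\ge1$, we have $\langle w_j,w_j-u_j\rangle\ge0$. Hence $\partial_j\bar\chi(\|w_j\|-1)\ge0$ everywhere, and
$$\partial_jU_j\ge8r_j\chi'(4r_j^2)\ge0.\tag{7}$$
The middle expression is at least a positive constant on $[\frac18,\frac14]$, so $r_j\notin[\frac18,\frac14]$. Thus every $\sigma_j$ is locally constant and equal to $0$ or $1$.

*Step 3: the clock lies between unequal values of $\sigma$.* Since $\partial_z\Phi=\eta\,\partial_zJ+O(\eta^2)$, we have $|\partial_zJ|<1$. Direct differentiation gives $\partial_zJ=-1$ for $z\le0$, and $\partial_zJ=1$ for $z\ge N+1$. For $z\in[j,j+1]$ with $0\le j\le N$, it gives
$$\partial_zJ=1-2\big[(1-\chi(z-j))\,\sigma_j+\chi(z-j)\,\sigma_{j+1}\big].$$
Hence $z\in[j,j+1]$ for some $0\le j\le N$ with $\sigma_j\ne\sigma_{j+1}$.

*Step 4: $j=N$.* Suppose that $j<N$. Then $\Gamma_j(y)=1$. Indeed, if link $j$ carries lock $t$, then
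$$\|y-\bar v_t\|\le\|y-v(z)\|+\|v(z)-v_t\|+\tau/2\le O(\eta^2)+\lambda+\tau/2\le\tau.$$
Let $l\in\{j,j+1\}$ be the index with $\sigma_l=0$. Then $1\le l\le N$ and $r_l\in[\frac14,3]$.

In $P$, every coefficient of $\psi_l$ is nonnegative, and the coefficient from link $j$ equals $1$. By (7) and the local constancy of $\sigma_l$,
$$\partial_l\Phi\ge\eta^2\,\frac{r_l}8\,\chi'(r_l^2/16).$$
The right side is at least a positive constant times $\eta^2$, which exceeds $\eta^3$. This is a contradiction.

So $j=N$. Since $\sigma_{N+1}=0$, we get $\sigma_N=1$, and Step 2 gives $r_N<1/8$. ∎

### F.5 Proof of Lemma 5

Fix $\zeta$ and a lock $t$, and let $j=t\bar R\le N-1$. Modify every $\Phi_i$ in two ways. First, delete the links $j,\dots,N-1$ from $P$. Second, for all $l>j$, replace $\sigma_l$ by $0$ in $J$ and $\chi(4r_l^2)$ by $1$ in $U_l$.

The modified functions do not depend on $u_{j+1},\dots,u_N$. They agree with the original ones on the open set
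$$\mathcal O=\{\|y-\bar v_t\|>2\tau\ \text{ and }\ r_l>1/2\text{ for all }l>j\}.$$

Run the protocol on the modified functions. Its queries and output are at most $nQ+1$ points, and they are independent of $u_{j+1},\dots,u_N$. The inequality $\|w-u_l\|\le1/2$ forces $w\neq0$ and $\langle u_l,w/\|w\|\rangle\ge\sqrt3/2$. By Fact 3, except with probability $N(nQ+1)e^{-3\kappa/8}$, all these points have $r_l>1/2$ for every $l>j$.

Suppose that this holds and that the true run never hits lock $t$. As long as the two runs agree, their next query lies in $\mathcal O$ and receives the same answer in both. So the runs coincide, and the output has $r_N>1/2$. A union bound over the $m\le N$ locks completes the proof. ∎

### F.6 Proof of Lemma 6

Fix $u$, and put $p=Dm$. Each lattice point of $\mathcal Z$ is the center of a cube of side $\tau/\sqrt D$. Comparing volumes with Fact 3, a ball of radius $r$ contains at most $\big(4.2\,(r/\tau+\frac12)\big)^D$ lattice points. In particular, a ball of radius $2\tau$ contains at most $11^D$ of them, and the set
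$$\mathcal K=\{y\in\mathcal Z:\|y\|\le3\}^m$$
has at most $(15/\tau)^p$ elements. For regular $\zeta$, we have $\mathrm{rd}(\zeta)\in\mathcal K$.

The relation $\bar v=\mathrm{rd}(\zeta)$ makes the clients' functions dependent. We therefore first run the protocol on *all* pairs $(\bar v,\zeta)$ with $\bar v\in\mathcal K$, and impose the relation afterwards.

*Step 1: product sets.* The **record** of a run consists of the transcript and, for each client, the set of locks it has hit. There are at most $2^{b+nm}$ records. For fixed $\bar v$ and a given transcript, the queries and bits of client $i$ depend only on $\zeta_i$. Hence the set of $\zeta$ that produce a given record is a product $A=A_1\times\dots\times A_n$.

Let $\mathcal P$ be the collection of pairs $(\bar v,A)$ such that $\bar v\in\mathcal K$, $\mathbb P(A)>0$, and $A$ comes from a record for $\bar v$ in which every lock is hit. Since $b=np$, $m\le p$ and $n\ge2$,
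$$|\mathcal P|^{1/n}\le\big((15/\tau)^p\,2^{b+nm}\big)^{1/n}\le\big(4\sqrt{15/\tau}\big)^p.\tag{8}$$

*Step 2: few centers can be hit.* Fix $\zeta$, and consider a $\bar v$ for which every lock is hit. For each $t$, write down the index of the first query that hits lock $t$. Also write down the lexicographic rank of $\bar v_t$ among the lattice points within distance $2\tau$ of that query's $y$.

These data determine $\bar v$, because they allow us to replay the run. When a query must be answered, we know the center of every lock it hits, and the other locks do not affect the answer. So at most $(nQ\cdot11^D)^m\le22^p$ values of $\bar v$ have every lock hit. Taking the expectation over $\zeta$ gives
$$\sum_{(\bar v,A)\in\mathcal P}\mathbb P(A)\le22^p.\tag{9}$$

*Step 3: the mean is spread out on each product set.* Conditioned on $A$, the vectors $\zeta_i\in\mathbb R^p$ are independent. Their densities are at most $M_0/\mathbb P(A_i)$, where $M_0=(D/(2\pi n))^{p/2}$. Fact 1 and the arithmetic–geometric mean inequality show that the conditional density of $\sum_i\zeta_i$ is at most
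$$(e/n)^{p/2}M_0\,\mathbb P(A)^{-1/n}.$$
The event $\mathrm{rd}(\zeta)=\bar v$ confines this sum to a cube of side $n\tau/\sqrt D$. Therefore
$$\mathbb P\big(\zeta\in A,\ \mathrm{rd}(\zeta)=\bar v\big)\le\Big(\frac e{2\pi}\Big)^{p/2}\tau^p\,\mathbb P(A)^{1-1/n}\le\tau^p\,\mathbb P(A)^{1-1/n}.\tag{10}$$

*Step 4: summation.* Sum (10) over $\mathcal P$, and apply Hölder's inequality together with (8) and (9). The probability in the lemma is at most
$$\tau^p\Big(\sum_{\mathcal P}\mathbb P(A)\Big)^{1-1/n}|\mathcal P|^{1/n}\le\big(88\sqrt{15\tau}\big)^p\le\frac1{10},$$
since $\tau=10^{-8}$. ∎
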